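# One Automaton among Many Rational Players: What the Weak Can Impose

Claude

*Autonomous unpublished manuscript*

We study repeated games with any number of players, perfect monitoring, and limit-of-means payoffs. One player is restricted to deterministic finite automata which each of the others can reset on his own. The others are unboundedly rational. It is shown that they have a single strategy profile which is a subgame perfect equilibrium against every such automaton. Each automaton confronts them with a bargaining problem, consisting of a feasible set and a threat point. For two or more rational players, each with at least two actions, we determine exactly which bargaining problems can be approximated in this way, by conditions on the stage game alone. We also obtain an exact formula for the payoff that the automaton player can secure in all equilibria, and we evaluate it for the linear public goods game.

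## 1. INTRODUCTION

Finite automata have served as a model of bounded rationality in repeated games since Aumann (1981), Neyman (1985), and Rubinstein (1986). Gilboa and Samet (1989) found that the bound can work for the player who is subject to it. If one of two players is known to use a connected automaton, his unboundedly rational opponent has a dominant strategy, which is to identify the automaton and reply optimally. The automaton player can therefore dictate terms and take the entire surplus. They called this the tyranny of the weak.

They also observed that the argument stops at two players. Several rational players need not have dominant strategies. Moreover, such players have a repeated game of their own, in which they can collude against the automaton or threaten whoever obeys it. In this paper we ask how much of the weak player's power survives.

Two notions have to be adapted. We call a deterministic automaton *connected* if each rational player can bring it back to its initial state without help. In place of a dominant strategy we look for an *ex post equilibrium*, that is, one profile of the rational players' strategies which is an equilibrium against every connected automaton. With a single rational player, both notions reduce to those of Gilboa and Samet.

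To see what a third player changes, consider a game in which a contribution costs the contributor 4 and gives 3 to every player. A player's payoff is as follows:

| | No other contributor | One other | Two others |
|---|---|---|---|
| Contribute | −1 | 2 | 5 |
| Abstain | 0 | 3 | 6 |

Against one rational player, the automaton contributes slightly more than a third as often as its opponent does. The opponent then contributes always, and the weak player gets almost 8/3. Now add a second rational player. The same scheme guarantees the first one barely more than 0. The two can match this by contributing rarely, and can enforce that arrangement by threats, leaving the weak player with almost nothing. He does better with plain tit-for-tat against the first player, which lets that player secure 2 and gives the automaton at least as much. We shall see that no connected automaton secures more than 2.

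The example shows the weak player's two instruments. He can restrict what the others achieve together, and he can change what each of them secures against the rest. In other words, he chooses a bargaining problem for them. We prove that ex post equilibria exist and can select any individually rational point of this problem (Theorem A). We then determine which problems he can create (Theorem B), find the payoff he can secure in all equilibria (Theorem C), and solve the public goods game (Theorem D).

The main difficulty is that a single automaton must protect each rational player against all the others at the same time, without seeing their mixed actions. We resolve it by a general proposition on the simultaneous realization of long-run coalitional values. The resulting conditions involve a one-shot value of a coalition, defined by splitting a payoff function among its members. It equals the minmax for a single player, but the maxmin for a coalition of all players but one.

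The closest earlier characterization known to us is that of Arunachaleswaran et al. (2024), who describe the feasible sets that a committed player can offer to *one* opponent. No threat point has to be designed in that case. Collina et al. (2026) study approachability by independent players with a common target. A leader facing the worst equilibrium of several followers appears in von Stengel and Zamir (2010) for one-shot games, and in Najib and Perelli (2024) for pure strategies on graphs. Press and Dyson (2012) introduced extortion through a linear relation between payoffs, and Hilbe et al. (2014) and Pan et al. (2015) found limits to such memory-one strategies in groups.

We borrow several ideas. Ex post equilibrium is in the spirit of Brafman and Tennenholtz (2004) and Hörner and Lovo (2009). For a known automaton, Theorem A is a folk theorem of the type proved by Dutta (1995). Its proof combines the learning scheme of Gilboa and Samet, the optimism principle of Brafman and Tennenholtz (2002), and the finite punishments of Aumann and Shapley (1994). Our automata use the procedure of Blackwell (1956), and the reduction to one static problem for each direction recalls Fudenberg and Levine (1994). Escobar and Toikka (2013) control all equilibria by letting each player secure a target, and Carroll (2015) derives linear incentives from a worst-case criterion by separation.

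Section 2 contains the model and the results, and Section 3 the proofs. Section 4 discusses extensions and shows why a weaker notion of connectedness will not do.

## 2. FRAMEWORK AND RESULTS

The players are Player 0 (the automaton player) and the rational players $N=\{1,\dots,k\}$, $k\ge1$. Player $i$ has a finite nonempty action set $S_i$. We put $S=\prod_{i\in N}S_i$. The payoff function is $u=(u_0,\dots,u_k):S_0\times S\to\mathbb R^{k+1}$, and $C$ is the convex hull of its range.

For $I\subseteq N$, let $X_I$ be the set of profiles of independent mixed actions of the members of $I$. For $f:S\to\mathbb R$, extended multilinearly, the *minmax* and *maxmin* of $I$ are

$$\overline m_I(f)=\min_{x\in X_{N\setminus I}}\max_{s_I}f(s_I,x),\qquad \underline m_I(f)=\max_{x\in X_I}\min_{s_{N\setminus I}}f(x,s_{N\setminus I}).$$

Both equal $\min f$ for $I=\emptyset$ and $\max f$ for $I=N$. We write $m_i$ for $\overline m_{\{i\}}$.

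An *automaton* $A=(Q,q_0,\delta,a)$ has a finite set of states $Q$, an initial state $q_0$, a transition function $\delta:Q\times S\to Q$, and a behavior function $a:Q\to S_0$. All states are assumed to be accessible from $q_0$.

The automaton is *connected* if there is a number $R$ such that, from every state, every rational player has a pure strategy which leads to $q_0$ within $R$ stages whatever the others do. It is *periodic* if, for some $L$, every sequence of $L$ action profiles leads from $q_0$ back to $q_0$. Periodic automata are connected.

The rational players observe all past actions, but not the automaton. They may use arbitrary behavior strategies. Given $A$ and a profile $\sigma$ of such strategies, $\pi_i(A,\sigma)$ is the lower limit of Player $i$'s expected mean payoff. The profile is an *equilibrium against* $A$ if no rational player gains by deviating. It is an *ex post equilibrium* if it is an equilibrium against every connected $A$. It is *perfect* if, for every such $A$, this remains true after every history consistent with $A$.

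We now associate a bargaining problem with a connected automaton. Let $F(A)$ be the convex hull of the mean payoff vectors of its simple cycles. This is a polytope in $C$. The $T$-stage minmax of Player $i\in N$ is given by $V_0=0$ and

$$V_{T+1}(q)=m_i\big(u_i(a(q),\cdot)+V_T(\delta(q,\cdot))\big).\tag{1}$$

We shall see that $v_i(A)=\lim_T V_T(q_0)/T$ exists. The *bargaining problem* of $A$ is the pair $(F(A),v(A))$, and its individually rational part is

$$E(A)=\{z\in F(A): z_i\ge v_i(A)\text{ for all }i\in N\}.$$

**THEOREM A.** (a) *For every connected $A$, the set $E(A)$ is nonempty. It contains every limit point of the expected mean payoff vectors of every equilibrium against $A$.*

(b) *For every connected $A$, choose a point $z(A)\in E(A)$ that depends on $A$ only through its bargaining problem. Then there is a perfect ex post equilibrium under which, against every connected $A$, the mean payoffs converge to $z(A)$.*

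We next ask which bargaining problems Player 0 can create. Put $D_\emptyset(f)=\min f$, and for $I\neq\emptyset$ define the *splitting value*

$$D_I(f)=\sup\Big\{\sum_{i\in I}m_i(g_i)\ :\ g_i:S\to\mathbb R,\ \sum_{i\in I}g_i=f\Big\}.$$

Thus $f$ is divided among the members of $I$, outcome by outcome, and each defends his share alone. Lemma 3 below shows that $\underline m_I\le D_I\le\overline m_I$, and that $D_I=\underline m_I$ when $I$ omits at most one rational player. Clearly $D_{\{i\}}=m_i$. These facts give every $D_I$ in closed form when $k\le3$.

For $\varphi:S_0\times S\to\mathbb R$, let $D_I^*(\varphi)=\max_{s_0}D_I(\varphi(s_0,\cdot))$. For $\alpha\in\mathbb R_+^N$, let $I(\alpha)=\{i:\alpha_i>0\}$. Finally, let $H(F)$ be the cone of affine functions on $\mathbb R^{k+1}$ that are nonnegative on $F$. We identify an affine function $h$ with the function $h\circ u$ on $S_0\times S$.

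**THEOREM B.** *Suppose that $k\ge2$ and that every rational player has at least two actions. Let $F\subseteq C$ be nonempty, compact, and convex, and let $\beta\in\mathbb R^N$. Then $(F,\beta)$ is a limit of bargaining problems of connected automata, with the Hausdorff distance on sets, if and only if the following conditions hold.*

(B1) *For all $h\in H(F)$ and $\alpha\in\mathbb R_+^N$,*

$$D^*_{I(\alpha)}\Big(h+\sum_{i\in N}\alpha_i(u_i-\beta_i)\Big)\ge0.$$

(B2) *For all $h\in H(F)$ and $i\in N$,*

$$\min_{s_0}m_i\big((u_i-h)(s_0,\cdot)\big)\le\beta_i.$$

(B3) *If $k=2$, some $z\in F$ satisfies $z_1\le\beta_1$ and $z_2\le\beta_2$.*

*When the conditions hold, the automata may be taken periodic.*

Condition (B1) says that the members of any coalition can be protected while the payoffs are kept in $F$. Condition (B2) says that each player can be punished within $F$. Condition (B3) arises because two players can punish each other simultaneously. Beyond these stage-game requirements there is no obstruction.

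We turn to the weak player's own payoff. Define

$$W=\sup_{\lambda\in\mathbb R_+^N,\ \beta\in\mathbb R^N}\ \ \inf_{\alpha\in\mathbb R_+^N}\ D^*_{I(\alpha)}\Big(u_0+\sum_{i\in N}(\alpha_i-\lambda_i)(u_i-\beta_i)\Big).\tag{2}$$

**THEOREM C.** *The following hold in every finite stage game.*

(a) *The supremum of $\min\{z_0:z\in E(A)\}$ over connected automata is $W$. The supremum over periodic automata is the same.*

(b) *Every ex post equilibrium $\sigma$ satisfies $\sup_A\pi_0(A,\sigma)\ge W$, where $A$ ranges over connected automata. Equality holds for some perfect ex post equilibrium.*

(c) *For every $\varepsilon>0$ there is a periodic automaton such that, for all common discount factors close enough to 1, every Nash equilibrium of the discounted game against it gives Player 0 a normalized payoff of at least $W-\varepsilon$.*

The automaton behind (2) approximately guarantees each rational player $\beta_i$. It also approximately enforces, on the mean payoffs, a single extortion inequality

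$$z_0-w\ \ge\ \sum_i\lambda_i(z_i-\beta_i).$$

The theorem says that no connected scheme, however elaborate, secures more than such automata do.

The number of states does not appear in (2), which is a first-order formula over the reals. By the Tarski–Seidenberg theorem, $W$ is therefore a semialgebraic function of the payoffs, and it can be computed exactly when they are rational.

Our last result evaluates it in the *linear public goods game*. Each player $j\in\{0,\dots,k\}$ chooses $c_j\in\{0,1\}$ and receives $\theta\sum_{l=0}^kc_l-c_j$, where $0<\theta<1$.

**THEOREM D.** *In the linear public goods game, $W=0$ if $\theta\le1/2$. If $\theta>1/2$, then $W=(2\theta-1)/\theta$ for $k=1$, and $W=2\theta-1$ for every $k\ge2$.*

For $\theta>1/2$, a second rational player thus reduces the weak player's guarantee to the payoff of equal cooperation with one partner. Further players do not change it, although the total surplus grows without bound.

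## 3. PROOFS OF THE THEOREMS

### 3.1. Proof of Theorem A

A *valuation* is any of the maps $\overline m_I$ or $\underline m_I$, and $I$ is its *coalition*. Every valuation $\mu$ is monotone and satisfies $\mu(cf+d)=c\mu(f)+d$ for constants $c\ge0$ and $d$. Hence it is 1-Lipschitz in the maximum norm $\|\cdot\|$. For every player $l\in N$ and action $c\in S_l$,

$$\mu(f)\ge\min_{s:\,s_l=c}f(s)\ \text{ if }l\in I,\qquad \mu(f)\le\max_{s:\,s_l=c}f(s)\ \text{ if }l\notin I.\tag{3}$$

A *claim* is a pair $(\mu,\varphi)$, where $\mu$ is a valuation and $\varphi:S_0\times S\to\mathbb R$. Its $T$-stage values $V_T$ are defined by (1), with $(\mu,\varphi)$ in place of $(m_i,u_i)$.

**LEMMA 1.** *For every connected $A$ and every claim $(\mu,\varphi)$, there are a number $v$ and a function $b:Q\to\mathbb R$ such that*

$$v+b(q)=\mu\big(\varphi(a(q),\cdot)+b(\delta(q,\cdot))\big)\quad\text{for all }q.\tag{4}$$

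*Moreover, $V_T(q)/T\to v$ for every $q$.*

We call $v$ the *value* of the claim under $A$.

*Proof.* For $0<\rho<1$, the contraction principle gives a function $V^\rho$ with

$$V^\rho(q)=\mu\big(\varphi(a(q),\cdot)+\rho V^\rho(\delta(q,\cdot))\big).$$

Since $(1-\rho)\|V^\rho\|\le\|\varphi\|$, we have $|V^\rho(q)-\mu(V^\rho(\delta(q,\cdot)))|\le2\|\varphi\|$. Take $R\ge|Q|$ as in the definition of connectedness.

Suppose the coalition of $\mu$ contains a player, and let him reset the automaton from $q$. By (3), at each stage the others have a move after which $V^\rho$ has risen by at most $2\|\varphi\|$. Hence

$$V^\rho(q_0)\le V^\rho(q)+2R\|\varphi\|.$$

If the coalition is empty, then $\mu=\min$, and a shortest path from $q_0$ to $q$ gives the same inequality. Symmetrically, $V^\rho(q)\le V^\rho(q_0)+2R\|\varphi\|$. Here we use a player outside the coalition, or $\mu=\max$ if there is none.

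Thus $(1-\rho)V^\rho(q_0)$ and $V^\rho-V^\rho(q_0)$ converge along some sequence $\rho\to1$. Their limits $v$ and $b$ satisfy (4). Induction then gives $|V_T(q)-Tv-b(q)|\le\|b\|$. ∎

**LEMMA 2.** *Let $A$ be connected. The mean payoff of every $T$-stage path lies within $O(1/T)$ of $F(A)$, uniformly over paths. From every state, every point of $F(A)$ is the limit of the mean payoffs along some infinite path.*

*Proof.* A path decomposes into simple cycles and fewer than $|Q|$ remaining steps. This proves the first assertion.

For the second, write $z\in F(A)$ as a combination of cycles $c$ with weights $p_c$. In round $n$, travel to each cycle $c$ and go around it $\lfloor np_c/|c|\rfloor$ times. The round has length $n+O(1)$ and total payoff $nz+O(1)$. ∎

The lemmas have two consequences. First, for affine $h$, the claims $(\min,h)$ and $(\max,h)$ have values $\min_{F(A)}h$ and $\max_{F(A)}h$. Second, suppose that two connected automata, started at given states, respond identically to every input sequence. Then they have the same bargaining problem, since this can be recovered from the responses at any one state.

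*Part* (a). Let $b_i$ satisfy (4) for the claim $(m_i,u_i)$. At state $q$, consider the one-shot game with payoffs

$$u_i(a(q),\cdot)+b_i(\delta(q,\cdot)),\qquad i\in N.\tag{5}$$

Suppose that, after every history, Player $i$ replies optimally in (5) to the others' mixed actions. Then his expected payoff at stage $t$ is at least

$$v_i(A)+\mathbb E\,b_i(q_t)-\mathbb E\,b_i(q_{t+1}),\tag{6}$$

where $q_t$ is the state at that stage. The last two terms telescope. Hence every equilibrium against $A$ satisfies $\pi_i\ge v_i(A)$, and by Lemma 2 its limit points lie in $E(A)$.

If the players use a Nash equilibrium of (5) at every state, the bound (6) holds for all of them at once. Therefore $E(A)\ne\emptyset$.

*Part* (b). Enumerate the connected automata as $A_1,A_2,\dots$. An automaton *survives* a history if it would have produced the observed actions of Player 0. It then has a well-defined current state. Let $A=A_{j^*}$ denote the actual automaton, which always survives. We describe two procedures. Each can be started after any history, and each prescribes fixed actions whenever none of the automata it considers survives.

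*The agreement* is a pure procedure with phases $n=1,2,\dots$. Phase $n$ begins with tests. As long as two survivors among $A_1,\dots,A_n$ respond differently to some input sequence, the players play a shortest such sequence and observe the response. Each test eliminates an automaton and takes at most $|Q||Q'|$ stages, where $Q$ and $Q'$ are the two state sets. So the tests of phase $n$ last at most $t_n=n\max_{j\le n}|Q_j|^2$ stages.

The players then take the first survivor $A_j$ among $A_1,\dots,A_n$. For

$$T_n=n(t_1+\dots+t_{n+1}+n+1)$$

stages they follow a path from its current state whose mean payoffs converge to $z(A_j)$. One such path is fixed in advance for each automaton and state.

If $n\ge j^*$, then $j\le j^*$, and $A_j$ responds exactly as $A$ does. In particular $z(A_j)=z(A)$. Only finitely many of the fixed paths are therefore used in these phases. Given $\varepsilon>0$, the total payoff of each initial segment of length $\ell$ of these paths is within $\varepsilon\ell+O(1)$ of $\ell z(A)$. Once phase $n\ge2$ has begun, the number of phases and of test stages is at most a fraction $1/(n-1)$ of the elapsed time. Consequently there is a constant $K$, independent of the starting history, such that the first $\ell$ stages of an agreement satisfy

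$$\Big\|\sum u-\ell z(A)\Big\|\le\varepsilon\ell+K.\tag{7}$$

*The punishment of Player* $i$ works as follows. Let $b_i^j$ satisfy (4) for $A_j$ and the claim $(m_i,u_i)$. Put $K_n=2\|u_i\|+2\max_{j\le n}\|b_i^j\|$. Choose $n(\tau)$ nondecreasing and tending to infinity, so slowly that $n(\tau)K_{n(\tau)}/\tau\to0$. At the $\tau$th stage of the punishment, the other players select the survivor $A_j$, $j\le n(\tau)$, with the smallest $v_i(A_j)$, breaking ties by index. They minmax Player $i$ in the game (5) belonging to $A_j$ and its current state $q$.

Let $q'$ be the next state of $A_j$. Whatever Player $i$ does,

$$u_i(a^j(q),s)\le v_i(A_j)+b_i^j(q)-b_i^j(q')+\xi,$$

where $\xi$ is his realized payoff in (5) minus its conditional expectation given the past. Once $n(\tau)\ge j^*$, we have $v_i(A_j)\le v_i(A)$.

The selected automaton changes only when it is eliminated or a new index is admitted. In the first $\ell$ stages it therefore changes at most $2n(\ell)$ times, and its action differs from the actual one at most $n(\ell)$ times. The terms in $b_i^j$ telescope between changes, so the total error from these two sources is at most $(2n(\ell)+1)K_{n(\ell)}$. Enlarging $K$ if necessary, the first $\ell$ stages of a punishment satisfy

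$$\sum u_i\le\ell v_i(A)+\varepsilon\ell+K+\sum\xi.\tag{8}$$

We can now define the profile. Play begins with an agreement. If some players depart from an agreement at stage $t$ of the game, the one with the smallest index is punished for the next $t$ stages, whatever happens during them. He is prescribed a fixed action meanwhile. A new agreement then begins.

Fix a history consistent with $A$. If everybody conforms from then on, some agreement lasts forever, and the mean payoffs converge to $z(A)$ by (7).

Suppose instead that Player $i$ alone deviates. A punishment already in progress ends at a fixed date, and every later punishment is his. The first $T$ stages contain $O(\log T)$ agreements, punishments, and departures. Add (7) and (8), use $v_i(A)\le z_i(A)$, and note that the $\xi$'s are martingale differences. His expected total payoff is at most $Tz_i(A)+\varepsilon T+O(\log T)$. Since $\varepsilon$ is arbitrary, he gains nothing. ∎

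### 3.2. Proof of Theorem B

We first determine when a finite list of claims $(\mu_j,\varphi_j)$, $j=1,\dots,r$, can be honored by one automaton. For a nonempty set $J$ of indices, put

$$\Delta_J(f)=\sup\Big\{\sum_{j\in J}\mu_j(g_j):\sum_{j\in J}g_j=f\Big\},$$

which may be $+\infty$.

**PROPOSITION.** *The following are equivalent.*

(i) *For every $\varepsilon>0$ there is a connected automaton under which all $r$ claims have value at least $-\varepsilon$.*

(ii) *For every nonzero $\alpha\in\mathbb R^r_+$, with support $J$,*

$$\max_{s_0}\Delta_J\Big(\sum_j\alpha_j\varphi_j(s_0,\cdot)\Big)\ge0.$$

*When they hold, the automata in* (i) *may be taken periodic.*

*Proof.* Assume (i), and fix $\alpha$ and $\varepsilon$. Take an automaton as in (i), and let $(v_j,b_j)$ satisfy (4) for claim $j$. Choose a state $q$ that maximizes $\sum_j\alpha_jb_j$. For $j\in J$, put

$$g_j=\alpha_j\big[\varphi_j(a(q),\cdot)+b_j(\delta(q,\cdot))-b_j(q)\big].$$

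Then $\mu_j(g_j)=\alpha_jv_j\ge-\varepsilon\alpha_j$. By the choice of $q$, we have $\sum_jg_j\le\sum_j\alpha_j\varphi_j(a(q),\cdot)$. Adding the difference to one of the $g_j$ shows that the left side of (ii) is at least $-\varepsilon\sum_j\alpha_j$. Let $\varepsilon\to0$.

Now assume (ii), and fix $\varepsilon>0$. A *plan* consists of an action $s_0$ and functions $f_j:S\to\mathbb R$ with $\mu_j(f_j)=0$ for all $j$. Its *score* at $s$ is the vector $y(s)\in\mathbb R^r$ given by

$$y_j(s)=\varphi_j(s_0,s)-f_j(s)+\varepsilon.$$

For every $\alpha$ in the unit simplex, some plan satisfies $\alpha\cdot y(s)>0$ for all $s$. Indeed, by (ii) there are $s_0$ and a splitting $(g_j)_{j\in J}$ of $\sum_j\alpha_j\varphi_j(s_0,\cdot)$ with $\sum_J\mu_j(g_j)>-\varepsilon$. Put

$$f_j=\frac{g_j-\mu_j(g_j)}{\alpha_j}\quad(j\in J),\qquad f_j=\varphi_j(s_0,\cdot)-\mu_j(\varphi_j(s_0,\cdot))\quad(j\notin J).$$

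Then $\alpha\cdot y(s)=\sum_J\mu_j(g_j)+\varepsilon>0$.

The same plan works on a neighborhood of $\alpha$. By compactness, finitely many plans suffice for the whole simplex. Let $K$ bound the Euclidean norms of their scores.

Our automaton works in blocks of $L$ stages. Its state is the sequence of profiles played so far in the current block, so it is periodic. This sequence determines the sum $Y$ of the scores obtained so far in the block. Let $Y^-$ have coordinates $\max(-Y_j,0)$. The automaton uses the first of the finitely many plans for which $Y^-\cdot y(s)\ge0$ for all $s$, and plays its action.

The Euclidean norm $|Y^-|$ is the distance from $Y$ to the nonnegative orthant, and $Y+Y^-$ lies in that orthant. Hence

$$|(Y+y)^-|^2\le|y-Y^-|^2\le|Y^-|^2+K^2.$$

At the end of every block, therefore, $Y_j\ge-K\sqrt L$ for all $j$.

Fix claim $j$. After any $t$ stages of a block, with state $q$ and total score $Y$, we assert that

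$$V_{L-t}(q)\ge-Y_j-\varepsilon(L-t)-K\sqrt L.$$

For $t=L$ this has just been shown. If it holds for $t+1$, then the plan used at $q$ gives

$$\begin{aligned}V_{L-t}(q)&\ge\mu_j\big(\varphi_j(s_0,\cdot)-Y_j-y_j(\cdot)\big)-\varepsilon(L-t-1)-K\sqrt L\\&=\mu_j(f_j)-Y_j-\varepsilon(L-t)-K\sqrt L,\end{aligned}$$

and $\mu_j(f_j)=0$. This proves the assertion.

In particular $V_L(q_0)\ge-\varepsilon L-K\sqrt L$. By periodicity, $V_{nL}(q_0)=nV_L(q_0)$. Every claim thus has value at least $-\varepsilon-K/\sqrt L$, which exceeds $-2\varepsilon$ for large $L$. ∎

The next lemma reduces the number of cases to be checked in (ii).

**LEMMA 3.** (a) *If the coalitions of two claims in $J$ share a player who has at least two actions, then $\Delta_J\equiv+\infty$.*

(b) *An index whose coalition is empty may be deleted from $J$ without changing the function $\Delta_J$, provided some index remains.*

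(c) *If the coalitions in $J$ are pairwise disjoint and have union $I$, then $\Delta_J\ge\underline m_I$.*

(d) *We have $\underline m_I\le D_I\le\overline m_I$. If $|N\setminus I|\le1$, then $D_I=\underline m_I$.*

*Proof.* (a) Let $\chi$ be the indicator of one action of the shared player. Give $f+M\chi$ to one claim, $-M\chi$ to the other, and $0$ to the rest. By (3), the valuations add up to at least $M-\|f\|$.

(b) Such a claim has valuation $\min$. It can be given the share $0$. Conversely, moving its share $g'$ to another claim loses nothing, since $\mu(g+g')\ge\mu(g)+\min g'$.

(c) Let the coalitions be $I_1,\dots,I_p$, and fix $x\in X_I$. Put $f_0=f$. Obtain $f_j$ from $f_{j-1}$ by averaging over the actions of $I_j$ according to $x$. Give claim $j$ the share $f_{j-1}-f_j$, and give the first claim $f_p$ in addition.

When $I_j$ plays according to $x$, the expectation of $f_{j-1}-f_j$ is zero whatever the others do. Since $\mu_j\ge\underline m_{I_j}$, the valuations add up to at least $\min f_p=\min_{s_{N\setminus I}}f(x,s_{N\setminus I})$. Now maximize over $x$.

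(d) The case $I=\emptyset$ is immediate, and otherwise the lower bound follows from (c). Fix a splitting $(g_i)_{i\in I}$ of $f$ and a profile $x\in X_{N\setminus I}$. Let $x'$ be a Nash equilibrium of the game among the members of $I$ with payoffs $g_i(\cdot,x)$. Each member gets at least his minmax, so

$$\sum_{i\in I}m_i(g_i)\le f(x',x)\le\max_{s_I}f(s_I,x).$$

This proves the upper bound and settles the case $I=N$.

If $N\setminus I=\{l\}$, let Player $l$ join the game with payoff $-f$. A Nash equilibrium $(x',x_l)$ now gives

$$\sum_{i\in I}m_i(g_i)\le f(x',x_l)=\min_{s_l}f(x',s_l)\le\underline m_I(f).\qquad∎$$

We can now prove the theorem. For each $i\in N$, call $(m_i,u_i-\beta_i)$ the *lower claim* and $(\underline m_{N\setminus\{i\}},\beta_i-u_i)$ the *upper claim* for $i$. Since $\underline m_{N\setminus\{i\}}(f)=-m_i(-f)$, their values are $v_i(A)-\beta_i$ and $\beta_i-v_i(A)$.

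*Necessity.* Suppose the bargaining problems of a sequence of connected automata converge to $(F,\beta)$. The values of all lower and upper claims then tend to 0. For $h\in H(F)$, the value of $(\min,h)$ tends to $\min_Fh\ge0$. The Proposition and Lemma 3(b) give (B1) and (B2).

If $k=2$, let each rational player minmax the other in (5) at every state. Telescoping shows that $F(A)$ contains a point with $z_i\le v_i(A)$ for both $i$. Passing to the limit gives (B3).

*Sufficiency.* Taking $h(z)=\max_{z'\in F}z'_i-z_i$ and $\alpha=e_i$ in (B1) gives $\max_Fz_i\ge\beta_i$. Taking $h(z)=z_i-\min_{z'\in F}z'_i$ in (B2) gives $\min_Fz_i\le\beta_i$. By convexity, for each $i$ some point of $F$ has $z_i=\beta_i$.

Let $\psi(\gamma)=\max_{z\in F}\gamma\cdot z$, and let $\Gamma$ be a finite $\varepsilon$-net of the unit sphere in $\mathbb R^{k+1}$. Consider the list consisting of all lower claims, all upper claims, and the claims

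$$(\min,\ \psi(\gamma)-\gamma\cdot u),\qquad(\max,\ \gamma\cdot u-\psi(\gamma)),\qquad\gamma\in\Gamma.$$

We verify (ii) for any choice of weights. The weighted functions of the claims with valuation $\min$ add up to some $h\in H(F)$. By Lemma 3(a), we may assume that the other claims of positive weight have pairwise disjoint coalitions. There are three possibilities for these other claims.

1. They are all lower claims, or there are none. Then (ii) follows from (B1) and Lemma 3(b).

2. There is just one, and it is an upper claim. Then (ii) follows from (B2) and Lemma 3(b), after dividing by its weight.

3. They consist of one claim with valuation $\max$, or of the lower and upper claims for the same player, or, when $k=2$, of the two upper claims. In each instance their coalitions partition $N$, so $\Delta_J(f)\ge\max f$ by Lemma 3(c). In each instance some point of $F$ makes all the functions involved nonnegative: a maximizer of $\gamma\cdot z$, a point with $z_i=\beta_i$, or the point in (B3). As $F\subseteq C$, their weighted sum is nonnegative at some outcome $(s_0,s)$. This gives (ii).

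The Proposition now provides a periodic $A$ with $|v_i(A)-\beta_i|\le\varepsilon$ for all $i$, and with the support function of $F(A)$ within $\varepsilon$ of $\psi$ on $\Gamma$. Both support functions have Lipschitz constant at most $\max_{z\in C}|z|$. Hence the Hausdorff distance between $F(A)$ and $F$ is $O(\varepsilon)$. ∎

### 3.3. Proof of Theorem C

Write $g(A)=\min\{z_0:z\in E(A)\}$. Given $w\in\mathbb R$, $\lambda\in\mathbb R^N_+$, and $\beta\in\mathbb R^N$, put

$$h(z)=z_0-w-\sum_i\lambda_i(z_i-\beta_i).$$

We apply the Proposition to $(\min,h)$ and the $k$ lower claims. By Lemma 3(b), condition (ii) reads

$$D^*_{I(\alpha)}\Big(th+\sum_i\alpha_i(u_i-\beta_i)\Big)\ge0\quad\text{for all }t\ge0,\ \alpha\in\mathbb R^N_+.\tag{9}$$

Each $D_I$ is finite, monotone, positively homogeneous, and commutes with the addition of constants. In particular it is continuous. So (9) for $t=1$ implies (9) for all $t>0$ by scaling, and then for $t=0$. Thus (9) holds exactly when the infimum in (2), for this $\lambda$ and $\beta$, is at least $w$.

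(a) Let $A$ be connected, and put $w=g(A)$ and $\beta=v(A)$. Then $w$ is the minimum of $z_0$ over the polytope $F(A)$, subject to the feasible constraints $z_i\ge\beta_i$. Linear programming duality gives $\lambda\ge0$ such that $h\ge0$ on $F(A)$. All $k+1$ claims have nonnegative value under $A$. Hence (9) holds, and $W\ge g(A)$.

Conversely, let $w<W$, and choose $\lambda$ and $\beta$ satisfying (9). The Proposition gives a periodic $A$ with $h\ge-\varepsilon$ on $F(A)$ and $v_i(A)\ge\beta_i-\varepsilon$ for all $i$. Every $z\in E(A)$ then satisfies

$$z_0\ge w-\varepsilon\Big(1+\sum_i\lambda_i\Big).$$

Let $\varepsilon\to0$ and then $w\to W$.

(b) By Theorem A(a), every ex post equilibrium satisfies $\pi_0(A,\sigma)\ge g(A)$ for all connected $A$. By Theorem A(b), some perfect one satisfies $\pi_0(A,\sigma)=g(A)$ for all of them. Now apply (a).

(c) Choose a periodic $A$ with $g(A)>W-\varepsilon$. Take $w=g(A)$, $\beta=v(A)$, and $\lambda$ as in the first half of (a). For every sequence $(b_t)$ bounded in absolute value by $K$,

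$$\Big|(1-\rho)\sum_{t\ge1}\rho^{t-1}(b_t-b_{t+1})\Big|\le2(1-\rho)K.$$

Let $z$ be an equilibrium payoff vector for the discount factor $\rho$. By (6), $z_i\ge\beta_i-O(1-\rho)$. Equation (4) for the claim $(\min,h)$ similarly gives $h(z)\ge-O(1-\rho)$. Hence $z_0\ge g(A)-O(1-\rho)$, with a constant independent of the equilibrium. ∎

### 3.4. Proof of Theorem D

Put $d=2\theta-1$, and write $x^+=\max(x,0)$.

*Lower bounds.* Never contributing secures 0, so assume $d>0$. Fix $\kappa\in(0,1]$, and consider the following automaton with period $L$. Within each block, it keeps its number of contributions equal to the integer part of $\kappa$ times the number of Player 1's earlier contributions. The mean contributions then satisfy $\bar c_0=\kappa\bar c_1+O(1/L)$. Since Player 1 can always contribute,

$$v_1(A)\ge\theta(1+\kappa)-1-O(1/L).$$

For $\kappa=1$ we have $z_0-z_1=\bar c_1-\bar c_0\ge0$. Letting $L\to\infty$ gives $W\ge d$.

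If $k=1$, take $\kappa>(1-\theta)/\theta$. Then $z_1=(\theta(1+\kappa)-1)\bar c_1+O(1/L)$, so individual rationality forces $\bar c_1=1-O(1/L)$. Hence $W\ge\theta-(1-\theta)\kappa$. Letting $\kappa$ decrease to $(1-\theta)/\theta$ gives $W\ge d/\theta$.

*Upper bounds.* Fix $\lambda$ and $\beta$ in (2). Given $\alpha$, put $\gamma=\alpha-\lambda$ and $p=\theta(1+\sum_i\gamma_i)$. The function inside (2) is

$$-\gamma\cdot\beta+(p-1)c_0+\sum_{i\in N}(p-\gamma_i)c_i.$$

It is additively separable, so $\underline m_I$ and $\overline m_I$ agree on it. By Lemma 3(d), its value under $D_I^*$ is

$$-\gamma\cdot\beta+(p-1)^++\sum_{i\in I}(p-\gamma_i)^+-\sum_{j\in N\setminus I}(\gamma_j-p)^+.$$

Let $\Lambda=\sum_i\lambda_i$ and $Z=1-\theta+\theta\Lambda$. We average this expression over $k+1$ choices of $\alpha$. The choice $\alpha=0$, for which $p=\theta(1-\Lambda)<1$, gets weight $(1-\theta)/Z$. The choice $\alpha=(Z/\theta)e_i$, for which $p=1$, gets weight $\theta\lambda_i/Z$. The average of $\alpha$ is $\lambda$, so the terms in $\beta$ cancel. The infimum in (2) is therefore at most $M/Z$, where

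$$M=\sum_i\lambda_i\big(d-\theta(\Lambda-\lambda_i)\big)^+-(1-\theta)\sum_j\big(\theta(\Lambda-1)-\lambda_j\big)^+.$$

If $d\le0$, then $M\le0$. If $d>0$, then $M/Z\le d\Lambda/Z\le d/\theta$, which settles $k=1$.

It remains to show that $M\le dZ$ when $k\ge2$ and $d>0$. If $\Lambda\le1$, this follows from $\Lambda\le Z$. Suppose $\Lambda>1$, and put $r=\Lambda-\max_i\lambda_i$. The first sum in $M$ is at most $\Lambda(d-\theta r)^+$, so we may assume $\theta r<d$. Since $k\ge2$, some $j$ has $\lambda_j\le r$, and the second sum is at least $\theta(\Lambda-1)-r$. Using $\theta\Lambda>1-\theta$ and $\theta>d$, we obtain

$$\begin{aligned}M&\le d\Lambda-\theta\Lambda r-(1-\theta)\theta(\Lambda-1)+(1-\theta)r\\&\le d\Lambda-(1-\theta)d(\Lambda-1)=dZ.\qquad∎\end{aligned}$$

## 4. POSSIBLE EXTENSIONS TO OTHER STRATEGY SETS

One might prefer to ask only that the states of the automaton be mutually accessible through *joint* moves of the rational players. Both Theorem A and the bound $W$ would then fail.

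To see this, let $k=2$, $S_0=\{1,2,G\}$, and $S_1=S_2=\{L,1,2\}$. If both rational players choose the same $j\in\{1,2\}$, Player $j$ gets 4. Otherwise there are two ways to earn something. If $s_0=i\in\{1,2\}$ and $s_i=L$, Player 0 gets 1 and Player $i$ gets 3. If $s_0=G$, Player 2 gets 4. All payoffs not mentioned are 0.

For every connected $A$, the set $F(A)$ contains the segment joining $(0,4,0)$ and $(0,0,4)$. We have $v_i(A)\ge0$, and $v_1(A)+v_2(A)\le4$ because $E(A)\ne\emptyset$. So the segment meets $E(A)$, and $W=0$.

Now let $A'$ have states 1 and 2. It plays $i$ in state $i$, starts in state 2, and leaves state $i$ whenever $s_i\ne L$. Both players always playing $L$ is an equilibrium against it. In any equilibrium, let $p$ be the probability that Player 2 ever departs from $L$. Player 2 can secure 3. Player 1 can obtain $3p$ by switching to $L$ after that departure. Their payoffs add up to at most $3(1-p)+4p$. Hence $p=0$, and Player 0 gets $1>W$.

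Let $A''$ also start by playing 2, but switch between 2 and $G$ whenever $s_2\ne L$. An equilibrium against $A'$ produces the same play against $A''$, where Player 2 could get 4 instead of 3. So no profile is an equilibrium against both.

Gilboa and Samet raised a second objection to the $n$-person case: several connected automata may together behave like a disconnected one. Periodic automata are free of this defect, since together they form a periodic automaton. If there are several weak players, each restricted to periodic automata, Theorem A applies as it stands, and Theorems B and C describe what they can do as a team. We have not analyzed competition among them.

Finally, Player 0 need not know the game. Suppose the payoffs depend on a parameter $\omega$ in a finite set, known only to the rational players. Apply the proof of Theorem C(a) to all values of $\omega$ at once, with separate $(w^\omega,\lambda^\omega,\beta^\omega)$ and $k+1$ claims for each. It shows that two sets have the same closure: the vectors $(w^\omega)$ that one connected automaton secures in all equilibria, and the vectors for which some choice of $(\lambda^\omega,\beta^\omega)$ makes the combined list satisfy condition (ii) of the Proposition.

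Our lower bounds concern a known automaton or an ex post equilibrium. We make no claim about equilibria that are optimal only for one prior over automata, nor about automata with random transitions.
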